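# Benign Overfitting at Every Step Size? A Sharp Threshold and an Arithmetic Law for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks trained with small gradient steps on a high-dimensional mixture are known to fit noisy labels and still predict almost optimally. We ask when this conclusion is independent of the step size. Let $\eta$ be the noise rate and $\rho=n\|\mu\|^2/p$ the signal-to-noise ratio. For zero-initialized networks that use the leaky ReLU, or any leaky activation with a balanced second layer, overfitting is benign at every step size if $\eta^2(1+\rho)$ is below a constant. This threshold is sharp up to the constant. Beyond it, large steps produce an interpolating network whose test error is either close to $\eta$ or close to $1-\eta$, depending on rational approximations of $\eta$. When the leak is small or the activation is linear, the density of noise rates with the second outcome converges, as $\rho\to\infty$, to the normalized Rogers dilogarithm of $\eta$. For every other leak we prove positive lower bounds on the density of both outcomes.

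## 1 Introduction

Frei, Chatterji and Bartlett [FCB22] proved benign overfitting for two-layer networks trained on $n$ points from clusters at $\pm\mu\in\mathbb R^p$, with a fraction $\eta$ of corrupted labels. Their theorem needs a small step size, $\alpha\lesssim p^{-2}$. It also needs a *small* signal, $\rho:=n\|\mu\|^2/p\lesssim1$. Neither condition looks essential. On separable data the logistic loss can be minimized with arbitrarily large steps, and moving the clusters apart should make classification easier. This suggests a question:

> Once gradient descent has fitted the noisy labels, can the quality of the classifier depend on the step size that was used?

We show that it can, and we determine when. In the signal range of [FCB22], their test error bound holds for every step size. For the two families of zero-initialized networks described in the abstract, overfitting remains benign at every step size up to $\rho\asymp\eta^{-2}$.

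Past this point the network can learn the *negation* of the correct classifier. Take $\rho=4$, flip 30% of the labels at random, and let $\alpha$ be a large constant multiple of $n/p$. After two steps the network fits every training label, and its test error is close to 70%. It stays in this state for a number of steps exponential in $\alpha p/n$. The same happens at arbitrarily small noise rates when $\rho\asymp\eta^{-2}$.

The mechanism is that clean and noisy examples take turns pushing the weights along $\mu$, in opposite directions, with pushes in the ratio $(1-\eta):\eta$. This motion is a circle rotation. Meanwhile, memorization opens a growing window of positions at which all labels are fitted. Training stalls when the rotation lands in the window, and part of the window lies on the wrong side of zero. We compute how often it lands there.

### 1.1 Related Work

The analysis in [FCB22] adapts the loss ratio bound of Chatterji and Long [CL21]. Later work treats non-smooth activations [XG23], limits of gradient flow [FVBS23], and the hinge loss in moderate dimension [KGM+24]. Hashimoto [Has26] allows strong signals in leaky ReLU networks, with small steps and clean labels. Hashimoto, Volgushev and Zwiernik [HVZ25] allow strong signals and noisy labels for the linear maximum margin classifier. These results concern small steps or limiting directions, whereas ours concern the iterates at an arbitrary step size.

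Convergence with large steps is studied in [WBL23, WBTY24] for logistic regression and in [CWM+24] for two-layer networks. Tyurin [Tyu25] observed that logistic regression becomes a batch perceptron as the step size grows. Our limit system in Section 4.2 is a network version of that observation. Crawshaw and Liu [CL26] bound the time for which two-dimensional iterates can keep jumping over a widening region of low loss. We ask where in that region the iterates land, and what this does to the test error.

In other models, large steps improve generalization [LWYZ24, RS26]. Xu et al. [XWF+24] find a temporary interpolator with chance-level accuracy on XOR data. The interpolators found here are wrong on almost every clean test point.

The *size* of the smallest denominator in a random interval is studied in [CH23, Mar23], and Farey fractions with even denominators in [CZ05]. We need the *position* of the fraction with the smallest even denominator. We know of no reference for its law, and we derive it by the Kloosterman sum method that is standard in this area.

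## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The average of the entries of $c\in\mathbb R^n$ is $\bar c$. A superscript $t$ denotes the iteration.

### 2.2 Setting

An input is $x=\tilde y\mu+z$, where the clean label $\tilde y$ is uniform on $\{\pm1\}$ and independent of $z$. The coordinates of $z$ are independent and centered, with sub-Gaussian norm at most $R$, and $\mathbb E\|z\|^2=p$. Up to scaling, this is the model of [FCB22] without log-concavity.

The observed label $y$ satisfies $\mathbb P(y\ne\tilde y)\le\eta$ and is otherwise arbitrary. We speak of *random flips* if $y=-\tilde y$ with probability exactly $\eta$, independently of $(\tilde y,z)$. Given $n$ independent samples, put $s_i=y_i\tilde y_i$. The clean and noisy sets are $\mathcal C=\{i:s_i=1\}$ and $\mathcal N=\{i:s_i=-1\}$.

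The network is
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad a_j\in\{\pm1/\sqrt m\}.$$
The $a_j$ are fixed, and $\theta$ is the fraction that are positive.

For $\gamma\in(0,1]$, we call $\phi$ *$\gamma$-leaky* if $\phi(0)=0$ and all its difference quotients lie in $[\gamma,1]$. Where $\phi$ is not differentiable, $\phi'$ is assigned a value in $[\gamma,1]$. We call $\phi$ *ReLU-like* if, in addition,
$$\phi'(-\infty)=\gamma,\qquad \phi'(0)=\tfrac{1+\gamma}2,\qquad \phi'(+\infty)=1.$$
Examples are the smoothed leaky ReLU of [FCB22], the identity ($\gamma=1$), and the leaky ReLU $\phi_\gamma(u)=\max(u,\gamma u)$ with this convention at zero.

Let $\ell(u)=\log(1+e^{-u})$ and $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$. Gradient descent is $W^{t+1}=W^t-\alpha\nabla\hat L(W^t)$. We put
$$g_i^t=-\ell'\big(y_if(x_i;W^t)\big),\qquad \rho=\frac{n\|\mu\|^2}p,\qquad A=\frac{\alpha p}n .$$

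For $\delta\in(0,1/2)$ and a large constant $C$, we assume:

- **(A1)** $\eta n\ge C\log(1/\delta)$.
- **(A2)** $p\ge Cn^2\log(n/\delta)$.
- **(A3)** $C\log(n/\delta)\le\|\mu\|^2\le p$.
- **(A4)** $\|W^0\|_F\le\min\{2\alpha,1/p\}$.

The initialization of [FCB22] satisfies (A4) with high probability. The assumptions allow $\rho$ up to $n$ and put no upper bound on $\alpha$.

## 3 Main Results

We begin with the range in which the step size does not matter.

**Theorem 3.1.** *For all $\gamma$ and $R$ there is a constant $C$ with the following property. Let $\phi$ be $\gamma$-leaky, and let $m\ge1$ and $\alpha>0$ be arbitrary. Assume (A1)–(A4) and one of:*

- *(a) $\eta(1+\rho)\le1/C$;*
- *(b) $\eta^2(1+\rho)\le1/C$, $W^0=0$, and either $\phi=\phi_\gamma$ or $\theta=1/2$.*

*Then, with probability at least $1-\delta$:*

1. *For all $T\ge1$ and $0<\varepsilon<1/n$, all but at most $\frac C\varepsilon\big(1+\frac{\log T}A\big)$ of the first $T$ iterates fit every training label and satisfy $\hat L\le\varepsilon$.*
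2. *For every $t\ge1$,*
$$\mathbb P\big(\tilde yf(x;W^t)\le0\big)\le2\exp\Big(-\frac{n\|\mu\|^4}{Cp(1+\rho)(1+\eta\rho)}\Big).$$

The test error exceeds the last probability by at most $\mathbb P(y\neq\tilde y)$. For $\rho\le1$, case (a) therefore recovers the test error bound of [FCB22] without small steps, smoothness or log-concavity. For larger $\rho$, the exponent has the form found for the linear maximum margin classifier in [HVZ25].

For the rest of this section, the labels are randomly flipped and $\phi$ is ReLU-like. If $\phi'$ is discontinuous at zero, we require $W^0=0$.

**Definition 3.2.** Fix $\phi$, $(a_j)$, $R$ and $\rho$. A noise rate $\eta\in(0,1/2)$ is *reversing* if there are constants $C$ and $t_0$ with the following property. Whenever (A1)–(A4) hold, $n\|\mu\|^2/p=\rho$ and $A\ge C$, with probability at least $1-\delta$ all iterates with $t_0\le t\le e^{A/C}$ satisfy
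$$\min_i y_if(x_i;W^t)\ge A/C\qquad\text{and}\qquad\mathbb P\big(\tilde yf(x;W^t)<0\big)\ge1-2e^{-p/(Cn)}.$$
It is *benign* if the same holds with $\tilde yf>0$ in place of $\tilde yf<0$. We denote the two sets of noise rates by $\mathcal R_\rho$ and $\mathcal B_\rho$.

In both cases the training loss is at most $e^{-A/C}$. The test error is close to $1-\eta$ on $\mathcal R_\rho$ and close to $\eta$ on $\mathcal B_\rho$. The requirement $A\ge C$ means $\alpha\ge Cn/p$, so the step size may still tend to zero.

The outcome is governed by a walk on pairs of integers. Start from $k_1=l_1=0$ and put
$$b_t=\rho\big[(1-\eta)(k_t+\tfrac12)-\eta(l_t+\tfrac12)\big].$$
To pass to time $t+1$, increase $l$ by one if $b_t>0$, and increase $k$ by one otherwise. Let $\sigma=2/(1+\gamma)$, and let $t_*$ be the first time at which
$$-\tfrac12-\sigma k_t<b_t<\tfrac12+\sigma l_t.\tag{1}$$
This time is finite, since $|b_t|\le\rho$ and hence $k_t,l_t\to\infty$. Finally, set
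$$\lambda=\begin{cases}1,&\gamma\rho\le1/4,\\ \gamma+(1-\gamma)\min(\theta,1-\theta),&\text{otherwise.}\end{cases}$$

**Theorem 3.3.** *Outside a countable set, every $\eta\in(0,1/2)$ is either reversing or benign, and*
$$-\tfrac12-\lambda\sigma k_{t_*}<b_{t_*}<0\ \Longrightarrow\ \eta\in\mathcal R_\rho,\qquad 0<b_{t_*}<\tfrac12+\lambda\sigma l_{t_*}\ \Longrightarrow\ \eta\in\mathcal B_\rho.$$

When $\lambda=1$, the sign of $b_{t_*}$ decides the outcome. For $\gamma=1$, Lemma 4.8 below puts the rule in a simple form. Among the reduced fractions with even denominator in $\big(\frac{\rho\eta}{1+\rho},\frac{\rho\eta+1}{1+\rho}\big)$, take the one whose denominator is smallest. The classifier is reversed if that fraction is below $\eta$, and correct if it is above.

**Corollary 3.4.** *Let $t\ge2$ be an integer and $\rho\ge4t^2$. For every ReLU-like activation and every second layer, each $\eta\in\big(\frac1{2t},\frac{1+1/\rho}{2t}\big)$ is reversing, with $t_0=t$.*

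For any $\rho\ge16$, the choice $t=\lfloor\sqrt\rho/2\rfloor$ gives an interval of reversing noise rates with $\eta^2(1+\rho)<3$. Thus **the threshold in Theorem 3.1(b) is sharp up to the constant**.

Our last result says how common reversal is. The normalized Rogers dilogarithm is
$$\mathcal L(\xi)=\frac3{\pi^2}\int_0^\xi\Big(\frac{-\log(1-u)}u+\frac{-\log u}{1-u}\Big)du .$$
It increases from $\mathcal L(0)=0$ to $\mathcal L(1)=1$.

**Theorem 3.5.** *Let $\rho\to\infty$ along a sequence. The activation and second layer may vary, provided $\lambda$ stays constant. For every interval $I\subset(0,1/2)$,*
$$\liminf|\mathcal R_\rho\cap I|\ge\int_I\big[\mathcal L(\eta)-\mathcal L(\eta-\lambda\eta)\big]d\eta,$$
$$\liminf|\mathcal B_\rho\cap I|\ge\int_I\big[\mathcal L(\eta+\lambda(1-\eta))-\mathcal L(\eta)\big]d\eta.$$
*In particular, if $\gamma=1$ or $\gamma\le1/(4\rho)$, then*
$$|\mathcal R_\rho\cap I|\longrightarrow\int_I\mathcal L(\eta)\,d\eta .$$
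*In all cases, almost every $\eta$ is reversing for infinitely many terms of the sequence and benign for infinitely many.*

For example, $\mathcal L(0.1)\approx0.136$ and $\mathcal L(0.2)\approx0.237$. As $\eta\to0$, the lower bound on the density of reversal is asymptotic to $\frac{3\lambda}{\pi^2}\eta\log(1/\eta)$. Reversal therefore does not become rare as the clusters move apart.

## 4 Proofs of the Main Results

This section derives the theorems from a sequence of lemmas, whose proofs are in Appendix A. Throughout, $C$ is sufficiently large and $\Lambda=\log(n/\delta)$.

**Lemma 4.1.** *There is $C_1=C_1(R)\ge4$ such that, with $\zeta=C_1/\sqrt C$, the following hold with probability at least $1-\delta$.*

- *(E1) For all $i,k$: $\big|\langle y_ix_i,y_kx_k\rangle/p-\mathbf 1\{i=k\}-\rho s_is_k/n\big|\le\zeta/n$.*
- *(E2) For all $i$: $\big|\langle y_ix_i,\mu\rangle-s_i\|\mu\|^2\big|\le C_1\|\mu\|\sqrt\Lambda$.*
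- *(E3) There are at most $2\eta n$ noisy samples. Under random flips, each of the four groups $\{i:(s_i,y_i)=(s,y)\}$ has size within $\zeta n$ of its mean.*

We work on this event from now on. Put $v_j=w_j/a_j$ and $\psi_j(u)=\phi(a_ju)/a_j$. Each $\psi_j$ is $\gamma$-leaky, and $f(x;W)=\frac1m\sum_j\psi_j(\langle v_j,x\rangle)$. In the spirit of [CCBG22], we track the coefficient of each sample in each neuron:
$$v_j^t=v_j^0+\alpha h(c_j^t),\qquad h(c)=\frac1n\sum_ic_iy_ix_i,\qquad c_{ji}^t=\sum_{t'<t}g_i^{t'}\phi'(\langle w_j^{t'},x_i\rangle).$$
The *cumulative losses* $\tau_i^t=\sum_{t'<t}g_i^{t'}$ satisfy $\gamma\tau_i^t\le c_{ji}^t\le\tau_i^t$.

Let $D(c)=\frac1n\sum_is_ic_i$. For $c\ge0$, (E1) gives
$$\Big|\frac\alpha A\langle h(c),y_ix_i\rangle-c_i-s_i\rho D(c)\Big|\le\zeta\bar c,\tag{2}$$
$$\|h(c)\|^2\le\frac pn\Big(2\bar c\max_ic_i+\rho D(c)^2\Big).\tag{3}$$
In (2), $c_i$ is the contribution of memorization and $\rho D(c)$ is the contribution of the signal.

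The initialization has little direct effect. We have $\frac1m\sum_j\|v_j^0\|\le\|W^0\|_F$ and $\|x_i\|\le2\sqrt p$. Hence deleting the terms $v_j^0$ changes $f(x_i;W^t)$ by at most $\zeta\min(A,1)$. In particular, $\tau_i^t\ge g_i^0\ge1/4$ for $t\ge1$.

At a test point, $|f(x;W)-f(\tilde y\mu;W)|\le\frac1m\sum_j|\langle v_j,z\rangle|$. The triangle inequality for the sub-Gaussian norm gives, for some $C_2=C_2(R)$,
$$\mathbb P\big(|f(x;W)-f(\tilde y\mu;W)|\ge u\big)\le2\exp\Big(-\frac{u^2}{C_2V^2}\Big),\qquad V=\frac1m\sum_j\|v_j\|.\tag{4}$$

### 4.1 Proof of Theorem 3.1

The ratios $g_i^t/g_k^t$, which are bounded in [FCB22], can be exponentially large in $A$. The cumulative losses, however, remain controlled at every step size.

**Lemma 4.2.** *In case (a), let $S^t=\frac1n\sum_{i\in\mathcal C}\tau_i^t$. For all $t\ge1$ and all $j$,*
$$\max_i\tau_i^t\le14\gamma^{-2}(1+\rho)S^t,\qquad \gamma S^t/2\le D(c_j^t)\le S^t.$$

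If (b) holds with $\rho<1$, then (a) holds with $\sqrt C/2$ in place of $C$. We therefore assume $\rho\ge1$ in case (b). Here we follow the average over neurons, $c^t=\frac1m\sum_jc_j^t$. The first claim of the next lemma, a linear decision boundary, is familiar for the leaky ReLU [FVB+23, Has26]. The second claim is where $\eta^2\rho$ enters.

**Lemma 4.3.** *In case (b), $f(x;W^t)$ equals $\alpha\langle h(c^t),x\rangle$ times a factor in $[\gamma,1]$. There is $K=K(\gamma)$ such that $\max_ic_i^t\le K\rho D(c^t)$ for all $t\ge1$.*

Bounds of this form control the alignment with $\mu$.

**Lemma 4.4.** *Let $K\ge1$ be a constant and $\eta^2\rho\le1$. If $c\ge0$ and $\max_ic_i\le K(1+\rho)D(c)$, then*
$$\langle h(c),\mu\rangle\ge\tfrac12\|\mu\|^2D(c),\qquad\|h(c)\|^2\le11K^2\,\frac pn(1+\rho)(1+\eta\rho)D(c)^2.$$

They also control the training loss, with no need for a descent inequality.

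**Lemma 4.5.** *In both cases, $\bar\tau^T\le\frac2\gamma\big(2+\frac{10\log T}{\gamma^2A}\big)$ for all $T\ge1$.*

*Proof of Theorem 3.1.* Since $\bar\tau^T=\sum_{t<T}\bar g^t$, at most $2\bar\tau^T/\varepsilon$ of the first $T$ iterates have $\bar g^t>\varepsilon/2$. At the remaining ones, every $g_i^t$ is below $1/2$, so every margin is positive. As $\ell\le-2\ell'$ on $[0,\infty)$, these iterates have $\hat L\le\varepsilon$. Lemma 4.5 now gives the first claim.

For the second claim in case (b), Lemma 4.3 shows that $f(x;W^t)$ has the sign of $\langle h(c^t),x\rangle$. The bound follows from Lemma 4.4 and the sub-Gaussian tail of $\langle h(c^t),z\rangle$.

In case (a), Lemma 4.4 applies to each $c_j^t$ with $K=28\gamma^{-3}$. Using $S^t\ge1/8$ and (A3), we obtain
$$\tilde yf(\tilde y\mu;W^t)\ge\tfrac14\alpha\gamma^2\|\mu\|^2S^t-2\alpha\|\mu\|\ge\tfrac18\alpha\gamma^2\|\mu\|^2S^t,$$
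$$V\le2\alpha+\alpha\max_j\|h(c_j^t)\|=O\Big(\alpha S^t\sqrt{(p/n)(1+\rho)(1+\eta\rho)}\Big).$$
Substituting into (4) finishes the proof. ∎

### 4.2 Proofs of Theorem 3.3 and Corollary 3.4

For large $A$, gradient descent follows a *limit system* with eight variables $\chi_{esy}$. Here $e\in\{\pm1\}$ is the sign of a neuron's output weight and $(s,y)$ is a group of samples. Put
$$\theta_1=\theta,\qquad\theta_{-1}=1-\theta,\qquad\pi_1=\tfrac{1-\eta}2,\qquad\pi_{-1}=\tfrac\eta2,$$
and define
$$\beta_e=\rho\sum_{s,y}\pi_s\,s\,\chi_{esy},\qquad u_{esy}=\chi_{esy}+s\beta_e,\qquad\bar\beta=\sum_e\theta_e\beta_e,\qquad\bar u_{sy}=\sum_e\theta_eu_{esy}.$$

At time $1$, every $\chi_{esy}$ equals $1/2$. In one step, all groups with $\bar u_{sy}<0$ are updated simultaneously: $\chi_{esy}$ increases by $\sigma$ if $ey\,u_{esy}>0$, and by $\gamma\sigma$ otherwise. The system *stops* when all four $\bar u_{sy}$ are positive.

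A *tie* occurs if one of $u_{esy}$, $\bar u_{sy}$ or $\bar\beta$ vanishes at some time. There are countably many possible states, and in each state these quantities are non-constant affine functions of $\eta$. So ties occur for only countably many $\eta$.

**Lemma 4.6.** *If there are no ties, the limit system stops at a finite time $t_0$. With this $t_0$, the noise rate is reversing if the final $\bar\beta$ is negative, and benign if it is positive.*

Although the system is nonlinear, the two labels contribute complementary slopes, and $\sigma+\gamma\sigma=2$. This keeps it on the walk until time $t_*$.

**Lemma 4.7.** *Suppose there are no ties.*

1. *The system does not stop before $t_*$. For $t\le t_*$ we have $\beta_1=\beta_{-1}=b_t$. The clean coefficients equal $\frac12+\gamma\sigma k_t$ if $e=y$ and $\frac12+\sigma k_t$ if $e=-y$. The noisy coefficients are given by the same formulas with $l_t$.*
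2. *If $-\frac12-\lambda\sigma k_{t_*}<b_{t_*}<\frac12+\lambda\sigma l_{t_*}$, the final $\bar\beta$ has the sign of $b_{t_*}$.*

Theorem 3.3 follows by combining these two lemmas.

*Proof of Corollary 3.4.* While $k=0$, the walk is at $b_{t'}=\rho(\frac12-\eta t')$. At $t'=t$ this lies in $(-\frac12,0)$. For $t'<t$ it exceeds
$$\rho\eta-\tfrac12>2t-\tfrac12>\tfrac12+\sigma(t'-1).$$
So $t_*=t$ and $k_t=0$. In the states described by Lemma 4.7, every clean $u_{esy}$ is positive and every noisy one is negative before time $t$. At time $t$ all of them are positive. There is thus no tie, and the system stops at time $t$ with $\bar\beta<0$. Apply Lemma 4.6. ∎

The example in the introduction is the same computation, with $b_1=0.8$ and $b_2=-0.4$.

### 4.3 Proof of Theorem 3.5

Call $\nu/q$ an *even fraction* if $\nu$ is odd and $q>0$ is even. For $\Delta,\eta\in(0,1)$, consider the interval
$$J(\eta)=(1-\Delta)\eta+(0,\Delta),$$
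which contains $\eta$. Let $q(\eta)$ be the smallest denominator of an even fraction in $J(\eta)$.

**Lemma 4.8.** *Exactly one even fraction in $J(\eta)$ has denominator $q(\eta)$. It equals $(2k_t+1)/(2t)$ with $t=q(\eta)/2$.*

Write this fraction as $(1-\Delta)\eta+\Delta\,\xi(\eta)$, so that $\xi(\eta)\in(0,1)$ is its relative position in $J(\eta)$.

**Lemma 4.9.** *As $\Delta\to0$, the image of Lebesgue measure on $(0,1)$ under $\eta\mapsto(\eta,\xi(\eta))$ converges weakly to $d\eta\,d\mathcal L(\xi)$.*

*Proof of Theorem 3.5.* Take $\Delta=\sigma/(\rho+\sigma)$, which tends to zero. Since $k_t+l_t=t-1$, we have $b_t=\rho(k_t+\frac12-\eta t)$. Therefore
$$\frac{2k_t+1}{2t}\in J(\eta)\iff-\sigma(k_t+\tfrac12)<b_t<\sigma(l_t+\tfrac12).$$
As $\sigma\ge1$, condition (1) implies the right-hand side. So $t_*\ge q(\eta)/2$.

Now let $t=q(\eta)/2$. Lemma 4.8 and the bound (6) in its proof give
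$$b_t=\sigma(1-\Delta)\,t\,(\xi(\eta)-\eta),\qquad k_t\ge\eta t-2,\qquad l_t\ge(1-\eta)t-2.$$
It follows that
$$\eta-\lambda\eta+2/t<\xi(\eta)<\eta\ \Longrightarrow\ -\lambda\sigma k_t<b_t<0,$$
$$\eta<\xi(\eta)<\eta+\lambda(1-\eta)-2/t\ \Longrightarrow\ 0<b_t<\lambda\sigma l_t.$$
In either case (1) holds, so $t=t_*$ and Theorem 3.3 applies.

For irrational $\eta$ we have $q(\eta)\to\infty$ as $\Delta\to0$. Thus $2/t\to0$ in measure, and Lemma 4.9 gives both lower bounds. When $\lambda=1$ the two bounds add up to $|I|$. Since $\mathcal R_\rho$ and $\mathcal B_\rho$ are disjoint, both are then limits.

Finally, let $E$ be the set of $\eta$ that are reversing infinitely often. For every interval $I$, we have $|E\cap I|\ge\limsup|\mathcal R_\rho\cap I|$. By Lebesgue differentiation, $\mathbf 1_E(\eta)\ge\mathcal L(\eta)-\mathcal L(\eta-\lambda\eta)>0$ almost everywhere. The benign case is identical. ∎

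## 5 Discussion

For the networks of Theorem 3.1(b), benign overfitting holds at every step size up to $\eta^2n\|\mu\|^2\asymp p$, and no guarantee of this form extends further. Past that point, two runs with nearly equal noise rates can both reach negligible training loss and return opposite classifiers.

The results have three limitations. First, reversal is proved for exponentially many iterations, not forever. Results on implicit bias [WBL23] lead one to expect eventual recovery, although a stopping rule based on the training loss would have ended the run long before. Second, the constant in Definition 3.2 depends on $\eta$, $\rho$ and the network, so Theorem 3.5 takes $n$, $p$ and $A$ large before it takes $\rho$ large. Third, we have kept the dimension requirement $p\gtrsim n^2\log n$ of [FCB22].

Two questions remain open. For a fixed leak $\gamma<1$, we bound the density of reversal but do not identify its limit. A landing near the edge of the window changes the activation pattern and moves the system off the walk. We also do not know whether networks outside case (b) need the stronger condition in case (a).

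## A Omitted Proofs from Section 4

In the inductions below we drop the superscript $t$ and mark values at time $t+1$ by a prime.

### A.1 Proof of Lemma 4.1

We have $y_ix_i=s_i\mu+y_iz_i$. Each of $\|z_i\|^2-p$ and $\langle z_i,z_k\rangle$, $i\ne k$, is a sum of $p$ independent centered sub-exponential variables. Each $\langle z_i,\mu\rangle$ has sub-Gaussian norm $O(\|\mu\|)$.

Apply the Bernstein and Hoeffding inequalities [Ver18] and a union bound. With probability at least $1-\delta/2$, the former quantities are all $O(\sqrt{p\Lambda})$ and the latter are all $O(\|\mu\|\sqrt\Lambda)$. This gives (E2). Since $\|\mu\|^2\le p$, the left side of (E1) is $O(\sqrt{\Lambda/p})$, which is $O(1/(n\sqrt C))$ by (A2).

By (A1), the Chernoff and Hoeffding bounds give (E3) with probability at least $1-\delta/2$. ∎

### A.2 Proof of Lemma 4.2

At least $n/2$ samples are clean, so $S\ge1/8$. The first inequality implies the second. Indeed, it gives
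$$\frac1n\sum_{i\in\mathcal N}\tau_i\le28\gamma^{-2}\eta(1+\rho)S\le\gamma S/2,$$
and hence $\gamma S/2\le D(c_j)\le S$ and $\bar\tau\le2S$.

We prove the first inequality by induction. It holds at $t=1$ because $\tau_i^1\le1$. Suppose it holds at time $t$. The error in (2) and the initialization together change $y_if(x_i;W)/A$ by at most $2\zeta S+\zeta\le S$. Thus, for every $i$,
$$\gamma^2\tau_i-(1+\rho)S\le y_if(x_i;W)/A\le\tau_i+(1+\rho)S.$$
By Markov's inequality, at least $n/4$ clean samples $k$ have $\tau_k\le4S$. Their margins are at most $5A(1+\rho)S$.

If $\tau_i\ge6\gamma^{-2}(1+\rho)S$, the margin of sample $i$ is at least $5A(1+\rho)S$. Then $g_i\le g_k$ for all of these $k$, so $\tau_i'-\tau_i\le4(S'-S)$ and the bound persists. Otherwise,
$$\tau_i'\le6\gamma^{-2}(1+\rho)S+1\le14\gamma^{-2}(1+\rho)S'.\qquad∎$$

### A.3 Proof of Lemma 4.3

Since $W^0=0$, the vector $v_j$ equals $v_+$ or $v_-$ according to the sign of $a_j$. Hence $\alpha h(c)=\theta v_++(1-\theta)v_-$. For $\phi=\phi_\gamma$,
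$$f(x;W)=\phi\big(\theta\langle v_+,x\rangle\big)-\phi\big(-(1-\theta)\langle v_-,x\rangle\big).$$
For $\theta=1/2$,
$$f(x;W)=\tfrac{\sqrt m}2\big[\phi(\langle v_+,x\rangle/\sqrt m)-\phi(-\langle v_-,x\rangle/\sqrt m)\big].$$
The bound on difference quotients gives the first claim.

Write $M=\max_ic_i$, $D=D(c)$ and $u_i=\frac\alpha A\langle h(c),y_ix_i\rangle$. We use three facts, valid for $t\ge1$.

- By (2), $|u_i-c_i-s_i\rho D|\le\zeta M$.
- We have $c_i'-c_i\in[\gamma g_i,g_i]$ and $c_i\ge c_i^1=\phi'(0)/2\ge\gamma/2$. Hence $c_i'\le3c_i/\gamma$.
- Suppose $u_k\le\gamma u_i$. If $u_i>0$, the first claim gives $g_k\ge g_i$. Otherwise $g_k\ge1/2$. In both cases $g_k\ge g_i/2$.

Let $\kappa_1=\gamma^2/9$, $\kappa_2=\gamma\kappa_1/12$ and $\kappa_3=\gamma\kappa_2/6$. Take $C$ so large that $\zeta\le\kappa_2$ and $2\eta\le\kappa_2$. We prove by induction that
$$\text{(I)}\quad c_k\ge\kappa_1M\ \text{ for all }k\in\mathcal N,\qquad\qquad\text{(II)}\quad\rho D\ge\kappa_3M.$$
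At $t=1$ all $c_i$ are equal and $D\ge(1-4\eta)M$, so both hold. Assume both at time $t$.

**Step for (I).** Fix $k\in\mathcal N$ and any $i$. If $c_k\ge\gamma c_i/3$, then $c_k'\ge\gamma^2c_i'/9=\kappa_1c_i'$.

Otherwise, $\zeta M\le\kappa_1M\le c_k<\gamma c_i/3$. Since $D>0$,
$$u_k\le\tfrac23\gamma c_i-\rho D\le\gamma\big(\tfrac23c_i-\rho D\big)\le\gamma u_i.$$
Hence $c_k'-c_k\ge\frac\gamma2(c_i'-c_i)$. Together with $c_k\ge\kappa_1c_i$, this again gives $c_k'\ge\kappa_1c_i'$.

**Step for (II) when $\rho D\le\kappa_2M$.** As $\rho\ge1$,
$$\frac1n\sum_{k\in\mathcal C}c_k\le D+2\eta M\le2\kappa_2M.$$
So at least $n/4$ clean samples have $c_k\le8\kappa_2M$, and hence $u_k\le10\kappa_2M$.

Call $i$ *heavy* if $c_i\ge\kappa_1M$. By (I), every noisy sample is heavy. A heavy sample has $u_i\ge(\kappa_1-2\kappa_2)M\ge10\kappa_2M/\gamma$. Let $g_*$ be the largest $g_i$ among heavy samples. The clean samples found above all have $g_k\ge g_*$, so
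$$D'-D\ge(\gamma/4-2\eta)g_*\ge\gamma g_*/8.$$
A sample that is not heavy has $c_i'\le3\kappa_1M/\gamma<M$. Thus $M'-M\le g_*$, and (II) persists because $\kappa_3\le\gamma/8$.

**Step for (II) when $\rho D>\kappa_2M$.** Now
$$\frac\gamma4\le\frac1n\sum_{k\in\mathcal C}c_k\le D+2\eta M\le\Big(1+\frac{2\eta\rho}{\kappa_2}\Big)D.$$
Multiplying by $8\eta/\gamma$ and using $\eta^2(1+\rho)\le1/C$ gives
$$2\eta\le\frac8\gamma\Big(\eta+\frac{2\eta^2\rho}{\kappa_2}\Big)D\le\frac D2.$$
One step decreases $D$ by at most $2\eta$, so $D'\ge D/2$. Since $M'\le3M/\gamma$, we get $\rho D'\ge\kappa_3M'$.

This completes the induction, and the lemma holds with $K=1/\kappa_3$. ∎

### A.4 Proof of Lemma 4.4

Write $D=D(c)$. By (E3),
$$\bar c=D+\frac2n\sum_{i\in\mathcal N}c_i\le D+4\eta K(1+\rho)D\le5K(1+\eta\rho)D.$$
Substituting this into (3) gives the norm bound.

By (E2), $\langle h(c),\mu\rangle\ge\|\mu\|^2D-C_1\|\mu\|\sqrt\Lambda\,\bar c$. Since $\eta\rho\le\sqrt\rho$, assumptions (A2) and (A3) give
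$$\frac{(1+\eta\rho)\sqrt\Lambda}{\|\mu\|}\le\frac{\sqrt\Lambda}{\|\mu\|}+\sqrt{\frac{n\Lambda}p}\le\frac2{\sqrt C}.$$
The subtracted term is therefore at most $\|\mu\|^2D/2$. ∎

### A.5 Proof of Lemma 4.5

For $t\ge1$, let $B=\max_{i\in\mathcal C}\tau_i\ge1/4$. In both cases the averaged coefficient vector has $D(c)>0$. Thus $\gamma\sum_{\mathcal N}\tau_i\le\sum_{\mathcal C}\tau_i$, and so $\bar\tau\le2B/\gamma$.

For a clean sample the signal term in (2) is positive. This holds for each neuron in case (a), and for the average over neurons in case (b). Therefore
$$y_if(x_i;W)/A\ge\gamma^2\tau_i-\zeta\bar\tau-\zeta\ge\gamma^2\tau_i-6\zeta B/\gamma\qquad(i\in\mathcal C).$$
If $i$ attains $B'$, then $\tau_i\ge\tau_i'/5\ge B/5$, so its margin is at least $A\gamma^2B/10$. Hence
$$B'-B\le g_i\le e^{-A\gamma^2B/10}.$$
The value $B^1$ and every increment are at most $1$. Once $B\ge10\log T/(\gamma^2A)$, every increment is at most $1/T$. Thus $B^T\le2+10\log T/(\gamma^2A)$. ∎

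### A.6 Proof of Lemma 4.6

For $y\in\{\pm1\}$ and $u=(u_1,u_{-1})$, put
$$G_y(u)=\sum_e\theta_e\,ey\,\phi_\gamma(ey\,u_e)=\phi_\gamma(\theta_yu_y)-\phi_\gamma(-\theta_{-y}u_{-y}).\tag{5}$$
The second expression shows that $G_y(u)$ has the sign of $\sum_e\theta_eu_e$.

**The system stops.** We use the perceptron argument of [Nov62], as applied to leaky networks in [BGMS18]. The quadratic form
$$Q=\sum_e\theta_e\Big(\sum_{s,y}\pi_s\chi_{esy}^2+\beta_e^2/\rho\Big)$$
has partial derivatives $2\theta_e\pi_su_{esy}$. An updated group therefore contributes $2\sigma\pi_sG_y(u_{\cdot sy})<0$ to the first-order change of $Q$. The second-order change is bounded, so $Q=O(t)$.

On the other hand, each step increases $\sum_{s,y}\chi_{esy}$ by at least $\gamma\sigma$ for both $e$. So $Q$ is at least a positive multiple of $t^2$ while the system runs, and it must stop.

**Gradient descent follows the system.** Let $o(1)$ denote a quantity that tends to zero as $C\to\infty$, uniformly over $i$, $j$, the parameters allowed in Definition 3.2, and the event of Lemma 4.1. We claim that for $1\le t\le t_0$,
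$$\sigma c_{ji}^t=\chi^t_{esy}+o(1),\qquad\text{where }(e,s,y)=(\operatorname{sgn}a_j,\,s_i,\,y_i).$$
At $t=1$ this holds because $g_i^0=\frac12+o(1)$ and $\phi'(\langle w_j^0,x_i\rangle)=1/\sigma+o(1)$.

Suppose it holds at time $t$. We use (2), (E3), (A4) and the locally uniform convergence $\phi(Au)/A\to\phi_\gamma(u)$. They give
$$\frac\sigma Ay_i\langle v_j,x_i\rangle=u_{esy}+o(1),\qquad\frac\sigma Ay_if(x_i;W)=G_y(u_{\cdot sy})+o(1).$$
There are no ties and $A\to\infty$, so
$$g_i=\mathbf 1\{\bar u_{sy}<0\}+o(1),\qquad\phi'(\langle w_j,x_i\rangle)=\phi_\gamma'(ey\,u_{esy})+o(1).$$
This is the update of the limit system, which proves the claim.

**The final state persists.** At time $t_0$, all four values $G_y(u_{\cdot sy})$ are positive. So there are $\kappa>0$ and a fixed neighborhood of the final state in which, for large $C$, all margins are at least $2\kappa A$.

Inside this neighborhood, one step changes each coefficient by at most $e^{-2\kappa A}$. By induction, the total change between times $t_0$ and $e^{\kappa A}$ is at most $e^{-\kappa A}=o(1)$, and the margin bound holds throughout.

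**Test points.** At these times, (E2) gives $\frac\sigma A\langle v_j,\mu\rangle=\beta_e+o(1)$. Hence
$$\frac\sigma A\,\tilde yf(\tilde y\mu;W)=G_{\tilde y}(\beta_1,\beta_{-1})+o(1).$$
For both values of $\tilde y$, the main term is a nonzero constant with the sign of $\bar\beta$. By (3) and (A4), $V=O(A\sqrt{n/p})$. By (4), $\tilde yf(x;W)$ then has the sign of $\bar\beta$ except with probability $2e^{-p/(Cn)}$. ∎

### A.7 Proof of Lemma 4.7

**Part 1.** Since $\sigma+\gamma\sigma=2$, the stated coefficients give
$$\beta_e=\rho\big[\pi_1(1+2k_t)-\pi_{-1}(1+2l_t)\big]=b_t$$
for both $e$. The formulas hold at $t=1$. Suppose they hold at a time $t<t_*$. As there are no ties, either $b_t>\frac12+\sigma l_t$ or $b_t<-\frac12-\sigma k_t$.

In the first case, all noisy $u_{esy}$ are negative and all clean ones are positive. Exactly the two noisy groups are updated, by $\gamma\sigma$ for $e=y$ and by $\sigma$ for $e=-y$. This replaces $l_t$ by $l_t+1$. The second case is the same, with the clean groups and $k_t$.

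**Part 2.** Suppose $b_{t_*}<0$. The other case follows by exchanging the roles of clean and noisy samples. As long as $\beta_1=\beta_{-1}<0$, the noisy groups are not updated.

Assume first that $\gamma\rho>1/4$. At time $t_*$, a clean group has
$$\bar u_{1y}=b_{t_*}+\tfrac12+\sigma k_{t_*}(\gamma\theta_y+\theta_{-y})\ge b_{t_*}+\tfrac12+\lambda\sigma k_{t_*}>0.$$
So the system stops at once.

Now assume $\gamma\rho\le1/4$. We claim that from time $t_*$ on, $\beta_1=\beta_{-1}<0$, and $u_{e1y}>0$ whenever $e=-y$. This holds at $t_*$ by (1).

If a clean group is updated, its variable $u_{e1y}$ with $e=y$ must be negative. This forces $\beta_e<-\frac12$. It also means that $ey\,u_{e1y}<0$ for both $e$, so both coefficients of the group increase by $\gamma\sigma$. Thus $\beta_1$ and $\beta_{-1}$ increase by a common amount, which is at most $\rho\gamma\sigma\le\frac12$. They remain negative, and no clean $u_{e1y}$ decreases. This proves the claim, so the final $\bar\beta$ is negative. ∎

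### A.8 Proof of Lemma 4.8

The quantity $b_t/\rho$ starts at $\frac12-\eta$. It decreases by $\eta$ when positive and increases by $1-\eta$ otherwise. So it stays in $(-\eta,1-\eta]$, which means
$$\eta(t-1)<k_t+\tfrac12\le\eta(t-1)+1.\tag{6}$$

Let $t=q(\eta)/2$. This is the least positive integer for which $tJ(\eta)$ contains some $H\in\frac12+\mathbb Z$. Write $J(\eta)=(r_0,r_1)$, where $0<r_0<\eta<r_1<1$. If $t=1$, then $H=\frac12=k_1+\frac12$.

Let $t\ge2$. If $H\le\eta(t-1)$, then $H\in(t-1)J(\eta)$. If $H>\eta(t-1)+1$, then
$$(t-1)r_0<H-1<tr_1-1<(t-1)r_1.$$
Both cases contradict minimality. So $H$ lies in the interval in (6), and $H=k_t+\frac12$. ∎

### A.9 Proof of Lemma 4.9

For $\omega,\xi\in(0,1)$, define the positive functions
$$F(\omega)=\omega-\frac1{2\lfloor1/\omega\rfloor},\qquad\Phi(\xi,\omega)=\min\Big\{\frac1{\xi F(\omega)},\ \frac1{(1-\xi)F(1-\omega)}\Big\}.$$

**Step 1: distance to simpler fractions.** Let $\nu/q\in(0,1)$ be a reduced even fraction. Choose integers $0<d<q$ and $\nu_0$ with $\nu d-\nu_0q=1$, and put $\omega=d/q$. We claim that every even fraction $\nu'/q'<\nu/q$ with $q'<q$ satisfies
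$$\frac\nu q-\frac{\nu'}{q'}\ge\frac1{q^2F(\omega)}.\tag{7}$$

Write $(\nu',q')=j(\nu_0,d)-i(\nu,q)$ with integers $i,j$. Then $j=\nu q'-\nu'q>0$. Since $d$ is odd and $q,q'$ are even, $j=2j_1$ is even. Since $\nu'$ is odd, $i=2i_1-1$ is odd.

The inequality $q'<q$ reads $j_1\omega<i_1$, so $i_1\ge1$. With $N=\lfloor1/\omega\rfloor$, it also gives
$$j_1\le i_1(N+1)-1\le N(2i_1-1).$$
The last step is equivalent to $(N-1)(i_1-1)\ge0$. Hence $i/j\ge1/(2N)$. The distance in (7) equals $j/(qq')=1/\big(q^2(\omega-i/j)\big)$, which proves the claim.

The reflection $r\mapsto1-r$ preserves even fractions and replaces $\omega$ by $1-\omega$. So the corresponding distance on the right is at least $1/(q^2F(1-\omega))$.

Consequently, if $\nu/q=(1-\Delta)\eta+\Delta\xi$ and $\Delta q^2<\Phi(\xi,d/q)$, then $\nu/q$ is the fraction of Lemma 4.8 and $\xi(\eta)=\xi$. Distinct fractions give disjoint sets of $\eta$, and $|d\eta/d\xi|\ge\Delta$. For intervals $I,I'\subset(0,1)$, we obtain
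$$|\{\eta\in I:\xi(\eta)\in I'\}|\ge\int_{I'}\Delta\cdot\#\Big\{\frac\nu q\in(1-\Delta)I+\Delta\xi:\ \Delta q^2<\Phi(\xi,d/q)\Big\}\,d\xi,\tag{8}$$
where the count is over reduced even fractions.

**Step 2: counting.** The Weil–Estermann bound [Est61] states that, for integers $h_1,h_2$,
$$\Big|\sum_{\substack{\nu\bmod q\\ \gcd(\nu,q)=1}}e^{2\pi\mathrm i(h_1\nu+h_2d)/q}\Big|\le\mathrm{div}(q)\sqrt{q\gcd(h_1,h_2,q)},$$
where $\nu d\equiv1\pmod q$ and $\mathrm{div}(q)$ is the number of divisors of $q$. For fixed $(h_1,h_2)\ne0$ this is $o(\varphi(q))$, with $\varphi$ Euler's function. By Weyl's criterion, the points $(\nu/q,d/q)$ equidistribute in the unit square as $q\to\infty$.

We also have the classical estimate $\sum_{q\le Q,\ q\text{ even}}\varphi(q)\sim Q^2/\pi^2$. So the measure that puts mass $\Delta$ at each point $(\nu/q,\,d/q,\,\Delta q^2)$ converges vaguely to $\pi^{-2}$ times Lebesgue measure on $(0,1)^2\times(0,\infty)$.

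The region under the graph of $\Phi(\xi,\cdot)$ is open after removing a null set. Every compact subinterval of the interior of $I$ eventually lies in $(1-\Delta)I+\Delta\xi$. Fatou's lemma in (8) therefore gives
$$\liminf_{\Delta\to0}|\{\eta\in I:\xi(\eta)\in I'\}|\ge\frac{|I|}{\pi^2}\int_{I'}\int_0^1\Phi(\xi,\omega)\,d\omega\,d\xi.\tag{9}$$

**Step 3: the integral.** Substitute $w=F(\omega)/(F(\omega)+F(1-\omega))$. For $\omega\in(\frac1{N+1},\frac1N)$ with $N\ge2$,
$$F(\omega)=\omega-\frac1{2N},\qquad F(1-\omega)=\frac12-\omega.$$
Their sum is constant on this interval, so
$$\Phi(\xi,\omega)\,d\omega=\min\Big\{\frac1{\xi w},\frac1{(1-\xi)(1-w)}\Big\}dw,$$
and $w$ runs over $(\frac1{N+1},\frac1{N-1})$.

As $N$ varies, these intervals cover $(0,\frac12)$ twice and $(\frac12,1)$ once, up to a null set. By symmetry, the values $\omega>\frac12$ cover $(0,\frac12)$ once and $(\frac12,1)$ twice. Almost every $w$ is thus attained three times. The two terms in the minimum cross at $w=1-\xi$, so
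$$\frac1{\pi^2}\int_0^1\Phi(\xi,\omega)\,d\omega=\frac3{\pi^2}\Big(\int_0^{1-\xi}\frac{dw}{(1-\xi)(1-w)}+\int_{1-\xi}^1\frac{dw}{\xi w}\Big)=\mathcal L'(\xi).$$

The lower bound (9) on rectangles is therefore given by $d\eta\,d\mathcal L(\xi)$. This measure has total mass one, so weak convergence follows. ∎
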